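\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\mathcal{L}_\lambda}
\newcommand{\err}{\mathcal{E}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\relu}{\mathcal{F}_{\mathrm{ReLU}}^{k}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\ppos}{p_{\mathrm{pos}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Acc}{Acc}

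\begin{document}

\begin{center}
{\LARGE A Tight Lower Bound for Overparameterized\\[4pt] ReLU Networks in Contrastive Learning}\\
\vspace{.5cm}
Claude. Autonomous unpublished manuscript
\vspace{.5cm}
\end{center}

\begin{abstract}
The architecture of an encoder affects what contrastive learning recovers. \citet{haochen2023} prove that if the architecture can implement $m$ clusters and cannot cheaply split them, then a representation of dimension $k=m$ solves the downstream task. They ask whether this extends to $k>m$. We show that for the ReLU networks in their paper it does not, and we determine how much of the guarantee remains. We construct $m$ balanced, perfectly separated and internally well-connected clusters, each implemented by a single neuron. At width $m$, every minimizer of the spectral contrastive loss has zero downstream error. At every sufficiently large width, every minimizer maps all but an arbitrarily small fraction of the data to the zero vector. For inner-cluster connection $\beta$ and regularization strength $\lambda>\beta$, we prove that the worst-case advantage over random guessing at large width $k$ is $\Theta\big(\frac{\sqrt{\beta\lambda}}{\lambda-\beta}\sqrt{m/k}\big)$, with absolute constants on both sides.
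\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder to give similar outputs on two views of one input while keeping its outputs spread out over the data. When the encoder can be any function, its behavior under the spectral contrastive loss is well understood: a $k$-dimensional minimizer spans the leading eigenfunctions of the positive-pair graph \citep{haochen2021}. In that theory a larger $k$ only adds eigenfunctions, so the best linear head can only improve.

Actual encoders come from restricted classes, and \citet{saunshi2022} show that the restriction matters. \citet{haochen2023} give a general theory of its effect. They introduce \emph{minimal implementable clusters}, which the model class can represent but cannot split without separating many positive pairs. If there are $m$ such clusters, then the minimizer of the loss within the class recovers them, provided that $k$ is exactly $m$. Since $m$ is unknown in practice, this is a serious condition. The authors pose the case $k>m$ as an open question, and they expect a positive answer to need more structure in the function class.

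A natural class to try is their class of ReLU networks $x\mapsto\sigma(Ux+b)$, which has a great deal of structure. Each output channel has its own parameters, so one channel never uses up capacity that another needs. A network of width $k$ can always spend $m$ channels on the clusters and do whatever it likes with the rest. One might therefore expect extra width to be harmless, at least when there is plenty of it.

We show that the opposite can happen. We take $m$ clusters and add to each a fraction $p$ of correctly labeled Gaussian outliers. The resulting distribution satisfies the clustering assumptions of \citet{haochen2023} in a strong form, and width $m$ gives zero error. Yet once $k\gtrsim m/p^2$, every global minimizer of the standard spectral contrastive loss is \emph{identically zero on all the clean data} (Theorem~\ref{thm:example}). No head, linear or otherwise, beats random guessing by more than $p$, and no further increase of the width helps.

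The cause is that ReLU channels are non-negative and cannot cancel their mutual correlations. Many weakly correlated channels on the outliers create one very large eigenvalue in the second-moment matrix of the features. A neuron that is active on a clean point is also active on a constant fraction of the outliers. It therefore correlates with this eigendirection, and the regularizer removes it.

We also prove that the example is the worst possible. On every distribution satisfying the assumptions, a minimizer dedicates some channels to each cluster, and these channels reveal the label of an $\Omega(\sqrt{m/k})$ fraction of the data (Theorem~\ref{thm:guarantee}). The two bounds match up to absolute constants in all four parameters: the width, the number of clusters, the inner-cluster connection and the regularization strength (Theorem~\ref{thm:main}).

\section{Related works}

The spectral contrastive loss is due to \citet{haochen2021}, and its version with a regularization strength is due to \citet{haochen2022}. For unrestricted encoders, spectral descriptions of the optimum are known for many related losses \citep{balestriero2022,luthra2026}. Closest to our work is \citet{haochen2023}, whose loss, assumptions and architecture we use. They remark that a representation with $k>m$ may omit useful features, but give no example or bound. Their lower bounds, like those of \citet{saunshi2022}, exhibit \emph{some} bad minimizer when the graph has many components. In our example the graph has exactly $m$ components and \emph{all} minimizers are bad. \citet{parulekar2023} prove cluster recovery for the InfoNCE loss over a restricted class of binary features.

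Several other failures of contrastive learning are known. \citet{arora2019} give small function classes in which the loss prefers the wrong member, and \citet{robinson2021} show that InfoNCE optima can either keep or suppress a feature. For linear encoders, \citet{xue2023} show that the minimum-norm minimizer can suppress the class feature when the embedding is too small or the augmentations are imperfect, and they recommend larger embeddings as one remedy. \citet{chen2026} shows that all optima of two predictive objectives lose the label when a nuisance factor is more stable than the label. In our setting the labels are strictly the most stable features, and the failure is caused by a \emph{large} embedding. \citet{karakasis2026} note that rich encoders can satisfy whitening objectives on a batch while sending most samples to zero. We find a population distribution on which a simple encoder is forced to do so.

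Shallow ReLU encoders are known to recover features in sparse coding models \citep{wen2021,pokle2022}. \citet{wang2024} relate non-negative outputs to non-negative matrix factorization, and prove downstream guarantees when the encoder can factorize the positive-pair graph exactly. We assume only that it can represent the clusters. We know of no earlier upper or lower bound for ReLU encoders with $k>m$ under this assumption.

\section{From implementable clusters to vanishing representations}\label{sec:main}

In this section we recall the setting and state the main result. A positive pair $(x,x^+)$ is drawn from a symmetric distribution $\ppos$. Its marginal $\pdata$ lives on a subset $\mathcal X$ of a Euclidean space and has a finite second moment. For $\lambda>0$, the loss of a representation $f:\mathcal X\to\R^k$ is
\begin{equation}
\loss(f)=\E\,\norm{f(x)-f(x^+)}_2^2+\lambda\,\big\lVert\E[f(x)f(x)^\top]-I\big\rVert_F^2 .
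\end{equation}
For $\lambda=1$ this is the loss of \citet{haochen2021} up to an additive constant. We call the coordinates $f_1,\dots,f_k$ \emph{channels}.

\begin{definition}[ReLU networks]
Let $\sigma(t)=t_+=\max\{t,0\}$. A \emph{ReLU unit} is a function $x\mapsto\sigma(u^\top x+b)$. The class $\relu$ consists of the maps $x\mapsto\sigma(Ux+b)$ with $k$ channels.
\end{definition}

Let $S_1,\dots,S_m$ be a partition of $\mathcal X$ with $m\ge2$, and let the label $y(x)$ be the index of the cluster that contains $x$. We work with the assumptions of \citet[Section 3]{haochen2023} in their most favorable case, where the clusters are balanced and no positive pair crosses between them.

\begin{assumption}[Perfect separability]\label{ass:sep}
Each $S_i$ has probability $1/m$, and $y(x)=y(x^+)$ almost surely.
\end{assumption}

\begin{assumption}[Inner-cluster connection $\beta$]\label{ass:conn}
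For every $i\in[m]$ and every linear combination $g$ of ReLU units,
\begin{equation}\label{eq:conn}
\E\big[(g(x)-g(x^+))^2\mid x\in S_i\big]\ \ge\ \beta\,\E\big[(g(x)-g(x'))^2\mid x,x'\in S_i\big],
\end{equation}
where $\beta>0$ and $x'$ is an independent copy of $x$.
\end{assumption}

\begin{assumption}[Implementability]\label{ass:impl}
Each indicator $\one_{S_i}$ agrees almost surely with a ReLU unit.
\end{assumption}

\citet{haochen2023} also ask that the class be closed under rescaling of channels. The loss does not change when a channel changes sign, so all our results apply equally to the class with channels $\pm\sigma(u^\top x+b)$, which has this property.

We measure a representation by the error of its best linear head and by the accuracy of its best classifier:
\begin{equation}
\err(f)=\min_{W\in\R^{m\times k}}\E\,\norm{Wf(x)-e_{y(x)}}_2^2,
\qquad
\Acc(f)=\sup_{c:\R^k\to[m]}\Pr\big(c(f(x))=y(x)\big).
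\end{equation}
The zero representation has $\err=1$ and $\Acc=1/m$. Throughout the paper we write
\[
\rho=\beta/\lambda .
\]
For contrast, we first record three situations in which nothing goes wrong. The first is a case of Theorem 3.6 of \citet{haochen2023}. The other two follow from standard spectral reasoning.

\begin{proposition}\label{prop:good}
Under Assumptions~\ref{ass:sep}--\ref{ass:impl}, every minimizer $\hat f$ of $\loss$ has $\err(\hat f)=0$ in each of these cases:
\begin{enumerate}
\item[(a)] the class is $\relu$ and $k=m$;
\item[(b)] the class is $\relu$, $k\ge m$ and $\lambda\le\beta$;
\item[(c)] $k\ge m$, and the channels range over a linear subspace of $L^2(\pdata)$ that contains all the $\one_{S_i}$ and whose members satisfy \eqref{eq:conn}.
\end{enumerate}
\end{proposition}

Our main theorem treats wide ReLU networks with $\lambda>\beta$. This includes the standard choice $\lambda=1$.

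\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $m\ge2$, $0<\beta\le\frac12$, $\lambda>\beta$ and $k\ge\frac{Cm}{\rho(1-\rho)^2}$, and put
\begin{equation}
\varepsilon=\frac{\sqrt{\beta\lambda}}{\lambda-\beta}\sqrt{\frac mk}.
\end{equation}
\begin{enumerate}
\item[(i)] There is a distribution satisfying Assumptions~\ref{ass:sep}--\ref{ass:impl} on which $\loss$ has a minimizer over $\relu$, and every minimizer $\hat f$ satisfies
\begin{equation}
\Pr\big(\hat f(x)=0\big)\ge1-C\varepsilon,\qquad
\err(\hat f)\ge1-C\varepsilon,\qquad
\Acc(\hat f)\le\frac1m+C\varepsilon .
\end{equation}
On the same distribution, these conclusions hold with the same $\varepsilon$ at every larger width.
\item[(ii)] On every distribution satisfying Assumptions~\ref{ass:sep}--\ref{ass:impl}, every minimizer $\hat f$ of $\loss$ over $\relu$ satisfies
\begin{equation}
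\Pr\big(\hat f(x)=0\big)\le1-\frac\varepsilon5,\qquad
\err(\hat f)\le1-\frac\varepsilon5,\qquad
\Acc(\hat f)\ge\frac1m+\frac\varepsilon{10}.
\end{equation}
\end{enumerate}
\end{theorem}

Part (ii) comes from Section~\ref{sec:viewpoint} and part (i) from Section~\ref{sec:example}. They are combined in Appendix~\ref{app:main}.

\medskip
\noindent\textbf{Comparison with \citet{haochen2023}.}
Under our assumptions their bound gives error zero at $k=m$, for every $\lambda>0$. Theorem~\ref{thm:main} shows that for every $\lambda>\beta$, the worst-case error tends to that of the zero representation as $k$ grows. Thus no nontrivial error bound that is uniform in the width holds for their ReLU class. Stronger connectivity assumptions of the same kind would not help, because our distribution satisfies \eqref{eq:conn} for \emph{all} square-integrable $g$. In particular, Proposition~\ref{prop:good}(c) applies to it with linear encoders and with unrestricted encoders, at every $k\ge m$. The failure is caused by the inductive bias itself.

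\section{A channel competition viewpoint}\label{sec:viewpoint}

In this section we rewrite the loss so that the value of a single channel is visible. This explains the rate $\sqrt{m/k}$ and leads to the positive half of Theorem~\ref{thm:main}.

Inner products are taken in $L^2(\pdata)$, and $g\otimes g$ denotes the operator $h\mapsto\ip gh g$. Let $T$ be the self-adjoint contraction with $\ip{g}{Th}=\E[g(x)h(x^+)]$, so that $I-T$ is the Laplacian of the positive-pair graph. Define
\begin{equation}
A=I-\tfrac1\lambda(I-T)\preceq I,\qquad G_{jl}=\ip{f_j}{f_l},\qquad K=\sum_{j=1}^k f_j\otimes f_j .
\end{equation}
The matrix $G$ and the operator $K$ have the same nonzero eigenvalues. Expanding the loss gives
\begin{equation}\label{eq:gain}
\loss(f)=\lambda\big(k-\Gamma(f)\big),\qquad \Gamma(f)=2\sum_{j=1}^k\ip{f_j}{Af_j}-\norm G_F^2 .
\end{equation}
We call $\Gamma(f)$ the \emph{gain}. Let $\xi_i=\sqrt m\,\one_{S_i}$ and $\Pi=\sum_i\xi_i\otimes\xi_i$. Assumption~\ref{ass:sep} gives $A\xi_i=\xi_i$. Averaging \eqref{eq:conn} over $i$ gives $\ip g{(I-T)g}\ge\beta\norm{g-\Pi g}^2$, that is,
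\begin{equation}\label{eq:gap}
\ip g{Ag}\le(1-\rho)\norm g^2+\rho\norm{\Pi g}^2 .
\end{equation}

\noindent\textbf{The value of a channel.}
At a minimizer, the derivative of $\Gamma$ in the scale of each channel is zero. Hence
\begin{equation}\label{eq:stat}
\ip{f_j}{Af_j}=\sum_{l=1}^kG_{jl}^2\qquad\text{for all }j .
\end{equation}
This has two consequences that we use repeatedly. First, $G_{jj}\le1$, because $A\preceq I$. Second, setting channel $j$ to zero lowers the gain by exactly $G_{jj}^2$. In the other direction, placing $\sqrt w\,\xi_i$ in an empty channel of any representation raises the gain by $2w-w^2-2w\ip{\xi_i}{K\xi_i}$. The best $w\ge0$ yields
\begin{equation}\label{eq:insert}
\big(1-\ip{\xi_i}{K\xi_i}\big)_+^2 .
\end{equation}

\noindent\textbf{A cluster can look represented when it is not.}
By \eqref{eq:insert}, the loss has no use for $\xi_i$ once $\ip{\xi_i}{K\xi_i}\ge1$. If $K\preceq I$, this condition forces $\xi_i$ into the span of the channels. But $K$ can be much larger than $I$. Consider $N$ unit-norm channels with pairwise inner products $N^{-1/2}$. They cost only $O(1)$ each in the regularizer, yet they give $K$ an eigenvalue of about $\sqrt N$. If its eigenfunction is spread evenly over a fraction $p$ of $S_i$, it contributes about $p\sqrt N$ to $\ip{\xi_i}{K\xi_i}$. With $N=k/m$ channels per cluster, this suggests that a fraction $\sqrt{m/k}$ of the data can stand in for all of it.

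The next theorem shows that no smaller fraction can do so.

\begin{theorem}\label{thm:guarantee}
Suppose that Assumptions~\ref{ass:sep}--\ref{ass:impl} hold, $\lambda>\beta$ and $k\ge4m$. Then every minimizer $\hat f$ of $\loss$ over $\relu$ satisfies
\begin{equation}
\err(\hat f)\le1-\eta
\quad\text{and}\quad
\Acc(\hat f)\ge\frac1m+\Big(1-\frac1m\Big)\eta,
\qquad\text{where}\quad
\eta=\frac{\rho/2}{1+(1-\rho)\sqrt{2\rho k/m}} .
\end{equation}
\end{theorem}

The main difficulty is that one channel may be active on several clusters. We show that restricting each channel of a minimizer to a randomly chosen cluster always produces another minimizer. This reduces the analysis to channels that were confined to one cluster from the start. The proof is in Appendix~\ref{app:guarantee}. It uses \eqref{eq:conn} only for single ReLU units.

\section{Instantiation on a synthetic data distribution}\label{sec:example}

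In this section we construct a distribution on which the scenario of Section~\ref{sec:viewpoint} is the only optimal one. The obstacle is that ReLU channels have an easy way to become orthogonal, which is to raise their thresholds until their supports barely meet. We use two kinds of outliers. The first kind attracts the channels, because it is slightly more stable under augmentation than the rest of the data. The second kind is rarer, larger and less stable. It dominates any channel whose threshold is too high, and so removes the reward for such channels.

For $Z\sim\mathcal N(0,1)$ and $b\in\R$, write
\[
M_1(b)=\E(Z-b)_+,\qquad M_2(b)=\E(Z-b)_+^2,\qquad H(b)=M_2(b)/M_1(b)^2 .
\]
The function $H$ is continuous, tends to $1$ as $b\to-\infty$, and tends to infinity as $b\to\infty$. Let $C_0\ge4\cdot10^4$ be an absolute constant that is large enough for Lemma~\ref{lem:gauss} in the appendix.

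\begin{example}\label{ex:main}
Fix $m\ge2$, $\beta,\nu\in(0,\frac12]$ and $p\in(0,1)$. Put $L=C_0/(\nu p)$ and $d=\lceil5L^2\rceil$, and choose $b_0$ with $H(b_0)=3L$. Define $p_0,p_1,p_2$ by
\begin{equation}\label{eq:weights}
p_0=1-p,\qquad p_1+p_2=p,\qquad \frac{p_2}{p_1}=\frac{M_1(b_0)^2}{2M_1(b_0/2)^2}.
\end{equation}
Let $\mu_0$ be any distribution on the unit ball of $\R^d$, and let $\mu_1=\mathcal N(0,I_d)$ and $\mu_2=\mathcal N(0,4I_d)$.

To generate an input, draw a uniform label $y\in[m]$. Independently, draw a type $r\in\{0,1,2\}$ with probabilities $p_0,p_1,p_2$ and a style $z\sim\mu_r$. The input $x\in\R^{m(d+1)}$ has $m$ blocks. Block $y$ equals $(1,z)$ and the others are zero. We call $x$ \emph{clean} if $r=0$.

The second view has the same label. Its type and style $(r^+,z^+)$ follow one of three rules.
\begin{enumerate}
\item With probability $1-(1+\nu)\beta$, they equal $(r,z)$.
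\item With probability $\beta$, they are drawn afresh.
\item With probability $\nu\beta$, the type is kept. If $r=1$, then $z^+=z$. Otherwise $z^+$ is drawn afresh from $\mu_r$, with one exception: if $r=2$, then with probability $2^{-d}$ we instead set $z^+=z/2+\sqrt3\,z'$ for an independent $z'\sim\mathcal N(0,I_d)$.
\end{enumerate}
\end{example}

Each rule produces a symmetric pair with the correct marginals, and Assumption~\ref{ass:sep} is immediate. The second rule alone gives \eqref{eq:conn} for every square-integrable $g$. The indicator of $S_i$ is the first coordinate of block $i$, so Assumption~\ref{ass:impl} holds. The exception in the third rule serves only to make the infimum of the loss attained.

\begin{theorem}\label{thm:example}
In Example~\ref{ex:main}, let $C_1=5\cdot10^4\,C_0^2$, and suppose that
\begin{equation}\label{eq:range}
(1+2\nu)\beta\le\lambda\le\frac\beta p
\qquad\text{and}\qquad
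k\ge\frac{C_1\,\rho\,m}{\nu^2p^2}.
\end{equation}
Then $\loss$ attains its minimum over $\relu$, and every minimizer $\hat f$ satisfies $\hat f(x)=0$ for all clean $x$. Consequently,
\begin{equation}
\err(\hat f)\ge1-p\qquad\text{and}\qquad\Acc(\hat f)\le\frac1m+p .
\end{equation}
\end{theorem}

For instance, take $\beta=\nu=\frac12$, any $p\le\frac12$, and the standard loss $\lambda=1$. Width $m$ has zero error, while every width $k\ge2C_1m/p^2$ has error at least $1-p$.

The proof is in Appendix~\ref{app:example}. It does not compute the minimizer. Its key step is a reverse H\"older inequality for ReLU units with a nearly sharp constant: a unit can have a large second moment on type $1$ only if it has a large inner product with one fixed function $\psi$ on the outliers. Every minimizer must then have $\psi$ as an approximate eigenfunction with a large eigenvalue, in every cluster. This rules out each unit that is active somewhere on the unit ball.

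The proof also shows that every minimizing sequence has a subsequence that converges in $L^2$ to a minimizer. Thus, for heads of bounded norm, the bound $1-p$ persists up to $o(1)$ for approximate minimizers as their excess loss tends to zero.

\section{Conclusion}

We have shown that the guarantee for minimal implementable clusters does not extend to wide ReLU networks when $\lambda>\beta$, and we have found the worst-case rate at which it is lost. The result concerns the population loss and a constructed distribution, and we have not tried to optimize its large constants. It does not show that the effect occurs on natural data. Several questions remain. Our positive result assumes perfectly separated, balanced clusters, and our bounds are shown to match only for $k\ge Cm/(\rho(1-\rho)^2)$. The mechanism also relies on the absence of a trainable linear layer after the ReLU, since such a layer can cancel correlations. It would be interesting to find the corresponding rates for deep or convolutional encoders with non-negative outputs, and to learn whether gradient descent reaches the solutions described here.

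\begin{thebibliography}{99}
\small
\bibitem[Arora et~al.(2019)]{arora2019}
S.~Arora, H.~Khandeparkar, M.~Khodak, O.~Plevrakis and N.~Saunshi. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.

\bibitem[Balestriero and LeCun(2022)]{balestriero2022}
R.~Balestriero and Y.~LeCun. Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. NeurIPS, 2022.

\bibitem[Brezis and Nirenberg(1983)]{brezis1983}
H.~Brezis and L.~Nirenberg. Positive solutions of nonlinear elliptic equations involving critical Sobolev exponents. \emph{Comm. Pure Appl. Math.}, 36:437--477, 1983.

\bibitem[Chen(2026)]{chen2026}
T.~Chen. Why JEPA and LeJEPA can fail at every global optimum. arXiv:2612.26987, 2026.

\bibitem[Eckart and Young(1936)]{eckart1936}
C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1:211--218, 1936.

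\bibitem[HaoChen and Ma(2023)]{haochen2023}
J.~Z. HaoChen and T.~Ma. A theoretical study of inductive biases in contrastive learning. ICLR, 2023. arXiv:2211.14699.

\bibitem[HaoChen et~al.(2021)]{haochen2021}
J.~Z. HaoChen, C.~Wei, A.~Gaidon and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

\bibitem[HaoChen et~al.(2022)]{haochen2022}
J.~Z. HaoChen, C.~Wei, A.~Kumar and T.~Ma. Beyond separability: Analyzing the linear transferability of contrastive representations to related subpopulations. NeurIPS, 2022.

\bibitem[Karakasis and Saad(2026)]{karakasis2026}
P.~A. Karakasis and W.~Saad. From common information to canonical correlation analysis and beyond: Bridging information theory, signal processing, and machine learning. arXiv:2610.28978, 2026.

\bibitem[Lions(1984)]{lions1984}
P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 1:109--145, 1984.

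\bibitem[Luthra et~al.(2026)]{luthra2026}
A.~Luthra, L.~Bryant, T.~Zhu and T.~Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.

\bibitem[O'Donnell(2014)]{odonnell2014}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Parulekar et~al.(2023)]{parulekar2023}
A.~Parulekar, L.~Collins, K.~Shanmugam, A.~Mokhtari and S.~Shakkottai. InfoNCE loss provably learns cluster-preserving representations. COLT, 2023.

\bibitem[Pokle et~al.(2022)]{pokle2022}
A.~Pokle, J.~Tian, Y.~Li and A.~Risteski. Contrasting the landscape of contrastive and non-contrastive learning. arXiv:2203.15702, 2022.

\bibitem[Robinson et~al.(2021)]{robinson2021}
J.~Robinson, L.~Sun, K.~Yu, K.~Batmanghelich, S.~Jegelka and S.~Sra. Can contrastive learning avoid shortcut solutions? NeurIPS, 2021.

\bibitem[Saunshi et~al.(2022)]{saunshi2022}
N.~Saunshi, J.~Ash, S.~Goel, D.~Misra, C.~Zhang, S.~Arora, S.~Kakade and A.~Krishnamurthy. Understanding contrastive learning requires incorporating inductive biases. ICML, 2022.

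\bibitem[Wang et~al.(2024)]{wang2024}
Y.~Wang, Q.~Zhang, Y.~Guo and Y.~Wang. Non-negative contrastive learning. ICLR, 2024.

\bibitem[Wen and Li(2021)]{wen2021}
Z.~Wen and Y.~Li. Toward understanding the feature learning process of self-supervised contrastive learning. ICML, 2021.

\bibitem[Xue et~al.(2023)]{xue2023}
Y.~Xue, S.~Joshi, E.~Gan, P.-Y. Chen and B.~Mirzasoleiman. Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. ICML, 2023.
\end{thebibliography}

\newpage
\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

We use the notation of Section~\ref{sec:viewpoint}.

\begin{proof}[Proof of Proposition~\ref{prop:good}]
In each case it suffices to show that the channels span all the $\xi_i$.

(a) The representation $(\xi_1,\dots,\xi_m)$ has loss zero, and hence so does $\hat f$. By \eqref{eq:conn}, its channels are constant on each cluster. They are also orthonormal, so they span the $\xi_i$.

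(b) Summing \eqref{eq:gap} over the channels gives
\[
\Gamma(f)\le m-\norm{K-\Pi}_F^2-2(\rho-1)\Tr\big((I-\Pi)K\big).
\]
The representation $(\xi_1,\dots,\xi_m,0,\dots,0)$ has gain $m$. Since $\rho\ge1$, a minimizer must have $K=\Pi$.

(c) Let $A'$ be the compression of $A$ to the span of the $\xi_i$ and the channels of $\hat f$. For representations with channels in this span, $\Gamma=\norm{A'}_F^2-\norm{A'-K}_F^2$. Every positive semidefinite $K$ of rank at most $k$ on the span arises from such a representation. So $\hat f$ gives a best approximation of $A'$ of this kind. By the positive semidefinite form of the theorem of \citet{eckart1936}, a best approximation keeps the $k$ largest positive terms in an eigendecomposition of $A'$, or all positive terms if there are fewer. We have $A'\xi_i=\xi_i$, and by \eqref{eq:gap} all other eigenvalues are at most $1-\rho<1$. Thus the range of $K$ contains every $\xi_i$.
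\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C=4C_1$, and note that $\varepsilon=\frac{\sqrt\rho}{1-\rho}\sqrt{m/k}$.

For (i), use Example~\ref{ex:main} with $\nu=(1-\rho)/2$ and $p=\sqrt C\,\varepsilon$. We have $(1+2\nu)\rho=(2-\rho)\rho\le1$, and the lower bound on $k$ gives $p\le\rho<1$. Also $C_1\rho m/(\nu^2p^2)=k$. Hence \eqref{eq:range} holds at width $k$ and at all larger widths, and Theorem~\ref{thm:example} applies.

For (ii), we have $k\ge4m$ and $(1-\rho)\sqrt{\rho k/m}\ge1$. So Theorem~\ref{thm:guarantee} applies with $\eta\ge\varepsilon/(2+2\sqrt2)\ge\varepsilon/5$. Finally, $1-1/m\ge\frac12$ and $\Pr(\hat f(x)=0)\le\err(\hat f)$.
\end{proof}

\section{Proofs for Section~\ref{sec:viewpoint}}\label{app:guarantee}

Let $f=\hat f$ be a minimizer over $\relu$. Let $\mathcal U$ be the closure in $L^2(\pdata)$ of the set of ReLU units. It is closed under non-negative scaling. Since $\Gamma$ is continuous, $f$ also maximizes $\Gamma$ over $\mathcal U^k$, and \eqref{eq:stat} holds at every such maximizer. Let $J_i$ be the set of indices $j$ for which $f_j$ is nonzero and vanishes almost surely outside $S_i$. These sets are disjoint.

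\begin{proof}[Proof of Theorem~\ref{thm:guarantee}]
Define
\[
k_i=|J_i|,\qquad K_i=\sum_{j\in J_i}f_j\otimes f_j,\qquad t_i=\ip{\xi_i}{K_i\xi_i},\qquad \tau=1-\min_jG_{jj}.
\]

We first bound $\tau$ from below. Summing \eqref{eq:stat} over $j$, and using \eqref{eq:gap} and the Cauchy--Schwarz inequality, we get
\[
\norm G_F^2\le(1-\rho)\Tr K+\rho\Tr(\Pi K)\le\big((1-\rho)\sqrt k+\rho\sqrt m\big)\norm G_F .
\]
On the other hand, $\norm G_F\ge(1-\tau)\sqrt k$. Therefore
\begin{equation}\label{eq:tau}
\tau\ge\rho\big(1-\sqrt{m/k}\big)\ge\rho/2 .
\end{equation}

Next we bound $t_i$ from below. Fix $i$, and let $f'$ be the maximizer given by Lemma~\ref{lem:gate} below. Delete a channel of $f'$ of smallest norm. This lowers the gain by $(1-\tau)^2$. The remaining channels satisfy $\sum_l\ip{f'_l}{\xi_i}^2\le t_i$. By \eqref{eq:insert}, filling the empty channel with a multiple of $\xi_i$ raises the gain by at least $(1-t_i)_+^2$. Since $f'$ is optimal,
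\begin{equation}\label{eq:ti}
t_i\ge\tau .
\end{equation}

We now give two upper bounds on $\norm{K_i}_\op$. By \eqref{eq:stat} and $A\preceq I$, every $j$ satisfies $\sum_{l\ne j}G_{jl}^2\le G_{jj}(1-G_{jj})\le\tau$. Splitting the Gram matrix of the channels in $J_i$ into its diagonal and off-diagonal parts gives
\begin{equation}\label{eq:op1}
\norm{K_i}_\op\le1+\sqrt{k_i\tau}.
\end{equation}
Summing \eqref{eq:stat} over $j\in J_i$ and using \eqref{eq:gap} gives
\[
\norm{K_i}_F^2\le(1-\rho)\Tr K_i+\rho\,t_i\le\big((1-\rho)\sqrt{k_i}+1\big)\norm{K_i}_F,
\]
and hence
\begin{equation}\label{eq:op2}
\norm{K_i}_\op\le1+(1-\rho)\sqrt{k_i}.
\end{equation}

Let $Q_i$ be the orthogonal projection onto the span of $\{f_j:j\in J_i\}$, and let $\eta_i=\norm{Q_i\xi_i}^2$. Since $K_i\preceq\norm{K_i}_\op Q_i$, we have $\eta_i\ge t_i/\norm{K_i}_\op$. The function $\tau\mapsto\tau/(1+\sqrt{k_i\tau})$ is increasing, so \eqref{eq:tau}--\eqref{eq:op2} give
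\[
\eta_i\ \ge\ \frac{\rho/2}{1+\min\{\sqrt{\rho/2},\,1-\rho\}\sqrt{k_i}}\ \ge\ \frac{\rho/2}{1+(1-\rho)\sqrt{2\rho k_i}} .
\]
For the last step, use the first term of the minimum if $\rho\le\frac12$ and the second term otherwise. The right-hand side is convex and decreasing in $k_i$, and $\sum_ik_i\le k$. Jensen's inequality gives $\frac1m\sum_i\eta_i\ge\eta$.

The linear head whose $i$-th output is $Q_i\one_{S_i}$ has error $\frac1m\sum_i(1-\eta_i)\le1-\eta$. For the accuracy, let $E_i$ be the event that some channel in $J_i$ is positive. Up to a null set, $E_i\subset S_i$. The range of $Q_i$ consists of functions supported on $E_i$, so $\Pr(E_i)\ge\eta_i/m$. Predict $i$ on $E_i$, and outside $\bigcup_iE_i$ predict the label that is most likely there. With $a=\sum_i\Pr(E_i)\ge\eta$, this classifier has accuracy at least $a+(1-a)/m$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:gate}
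For each $i\in[m]$ there is a maximizer $f'$ of $\Gamma$ over $\mathcal U^k$ such that $\norm{f'_j}=\norm{f_j}$ for all $j$, $f'_j=f_j$ for $j\in J_i$, and $f'_j=0$ on $S_i$ for $j\notin J_i$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
For each cluster $s\in[m]$, Assumption~\ref{ass:impl} gives an affine function $\ell_s$ that almost surely equals $1$ on $S_s$ and is at most $0$ elsewhere. For any affine $\ell$, dominated convergence shows that $\sigma(\ell+n(\ell_s-1))\to\sigma(\ell)\one_{S_s}$ in $L^2$ as $n\to\infty$. Thus $f_j\one_{S_s}\in\mathcal U$.

For each nonzero channel $j$, independently draw a cluster $s_j$ with probabilities $\pi_j(s)=\norm{f_j\one_{S_s}}^2/\norm{f_j}^2$, and set
\[
f'_j=f_j\one_{S_{s_j}}\big/\sqrt{\pi_j(s_j)} .
\]
Zero channels stay zero. Then $\norm{f'_j}=\norm{f_j}$. By Assumption~\ref{ass:sep}, $A$ commutes with multiplication by each $\one_{S_s}$, so $\E\ip{f'_j}{Af'_j}=\ip{f_j}{Af_j}$. For $j\ne l$, non-negativity of the channels gives
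\[
\E\ip{f'_j}{f'_l}^2=\sum_s\ip{f_j\one_{S_s}}{f_l}^2\le\ip{f_j}{f_l}^2 .
\]
Hence $\E\,\Gamma(f')\ge\Gamma(f)$. No outcome has gain above $\Gamma(f)$, so every outcome of positive probability is a maximizer. Each nonzero channel $j\notin J_i$ has $\pi_j(i)<1$. Therefore some outcome of positive probability has $s_j\ne i$ for all these channels, and it has the required properties.
\end{proof}

\section{Proofs for Section~\ref{sec:example}}\label{app:example}

\subsection{Notation and two lemmas}

Assume \eqref{eq:range}, and put
\[
\delta=10^{-4},\qquad \theta=1-(1+\nu)\rho,\qquad \gamma=\nu\rho,\qquad \kappa=\gamma L=C_0\rho/p .
\]
Since $p\le\rho\le1/(1+2\nu)$, we have $\theta\ge\nu/2$ and $\kappa\ge C_0\ge4/\delta$. The function $H$ is bounded on every half-line $(-\infty,b]$, and $H(b_0)=3L\ge6C_0$. So $b_0$ can be made as large as we like by the choice of $C_0$ alone. In particular $b_0\ge1$, and \eqref{eq:weights} gives $p_1\ge p/2$.

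Let $\mu$ be the law of $(r,z)$. In this appendix, inner products are taken in $L^2(\mu)$. Let $\cone$ be the set of functions $(r,z)\mapsto\sigma(u^\top z+c)$. For $f\in\relu$, let $g_{ij}$ be $m^{-1/2}$ times the restriction of $f_j$ to $S_i$. We call $g_{ij}$ a \emph{piece}. The clusters occupy different blocks, so the pieces range independently over $\cone$. We have
\[
G=\sum_{i=1}^mG^{(i)},\qquad G^{(i)}_{jl}=\ip{g_{ij}}{g_{il}}\ge0 .
\]

Let $\chi_s=\one_{\{r=s\}}/\sqrt{p_s}$, and let $P$ denote multiplication by $\one_{\{r=1\}}$. Let $O$ act as the Gaussian noise operator with correlation $\frac12$ on type $2$, and as zero on the other types. Its nonzero eigenvalues are $2^{-|\alpha|}$ for $\alpha\in\{0,1,2,\dots\}^d$, with Hermite polynomials as eigenfunctions \citep[Chapter 11]{odonnell2014}. So $O\succeq0$ and $\Tr O=2^d$. By the three rules of Example~\ref{ex:main}, we have $\Gamma(f)=2\sum_{i,j}\ip{g_{ij}}{Ag_{ij}}-\norm G_F^2$, where $A\preceq I$ now denotes the operator on $L^2(\mu)$ given by
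\begin{gather*}
A=\theta I+B,\qquad B=\gamma P+D,\\
D=\rho\,\one\otimes\one+\gamma\big(\chi_0\otimes\chi_0+(1-2^{-d})\,\chi_2\otimes\chi_2+2^{-d}O\big).
\end{gather*}
All terms of $B$ are positive semidefinite, and $\Tr D\le\rho+3\gamma\le3$. Finally, define the unit vector
\[
\psi=\sqrt{1/3}\,\chi_1+\sqrt{2/3}\,\chi_2 .
\]

The first lemma gives the reverse H\"older inequality, together with many units that nearly attain it.

\begin{lemma}\label{lem:gauss}
If the absolute constant $C_0$ is large enough, then the following hold.
\begin{enumerate}
\item[(a)] Every $g\in\cone$ satisfies $\norm{Pg}^2\le(1+\delta)L\ip g\psi^2$.
\item[(b)] There are unit-norm $v_1,\dots,v_d\in\cone$ and $\omega\in[\frac12,1]$ such that $\norm{Pv_n}^2=\omega$ for all $n$ and $\ip{v_n}{v_{n'}}=\omega/L$ for all $n\ne n'$.
\end{enumerate}
\end{lemma}

A piece with a very high threshold adds to the diagonal of $G$ and has almost no other effect. It is convenient to allow the limiting case. A \emph{configuration} is a pair $(g,a)$ with $g\in\cone^{m\times k}$ and $a\in[0,\infty)^k$, such that $a_j>0$ only if $g_{ij}=0$ for some $i$. Its value is
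\begin{equation}\label{eq:delta}
\Delta(g,a)=2\sum_{i,j}\ip{g_{ij}}{Bg_{ij}}-\norm{G+\diag(a)-\theta I}_F^2 .
\end{equation}
Networks correspond to $a=0$, and $\Gamma(f)=k\theta^2+\Delta(g,0)$. Let $\Delta^*=\sup_g\Delta(g,0)$, which is finite because the loss is non-negative.

\begin{lemma}\label{lem:exist}
Every configuration satisfies $\Delta(g,a)\le\Delta^*$. Moreover, every sequence with $\Delta(g^{(n)},0)\to\Delta^*$ has a subsequence that converges in $L^2$ to some $g\in\cone^{m\times k}$ with $\Delta(g,0)=\Delta^*$.
\end{lemma}

We prove the theorem first and the lemmas afterwards.

\subsection{Proof for Example~\ref{ex:main}}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Minimizers exist by Lemma~\ref{lem:exist}. Let $g$ be the array of pieces of any minimizer, so that $\Delta(g,0)=\Delta^*$.

\medskip
\noindent\textbf{Step 1: each piece has a small overlap with the others.}
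By \eqref{eq:stat}, we have $G_{jj}\le1$, and deleting channel $j$ lowers $\Delta$ by $G_{jj}^2$. Setting $a_j=\theta$ afterwards raises $\Delta$ by $\theta^2$. Lemma~\ref{lem:exist} therefore gives $G_{jj}\ge\theta$. The derivative of $\Gamma$ in the scale of the single piece $g_{ij}$ is also zero, which reads
\[
\ip{g_{ij}}{Ag_{ij}}=G_{jj}\norm{g_{ij}}^2+\sum_{l\ne j}G_{jl}G^{(i)}_{jl}.
\]
Since $A\preceq I$ and $G_{jl}\ge G^{(i)}_{jl}\ge0$, it follows that
\begin{equation}\label{eq:small}
\sum_{l\ne j}\ip{g_{il}}{g_{ij}}^2\le(1-\theta)\norm{g_{ij}}^2\le\tfrac32\rho\,\norm{g_{ij}}^2 .
\end{equation}

\medskip
\noindent\textbf{Step 2: an upper bound on the value of a cluster.}
For $i\in[m]$, define
\begin{gather*}
K_i=\sum_jg_{ij}\otimes g_{ij},\qquad \Lambda_i=\norm{K_i}_\op=\norm{G^{(i)}}_\op,\qquad t_i=\ip\psi{K_i\psi}\le\Lambda_i,\\
V_i=2\sum_j\ip{g_{ij}}{Bg_{ij}}-\sum_{j\ne l}\big(G^{(i)}_{jl}\big)^2 .
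\end{gather*}
Lemma~\ref{lem:gauss}(a) and $\Tr D\le3$ give $\sum_j\ip{g_{ij}}{Bg_{ij}}\le(1+\delta)\kappa t_i+3\Lambda_i$. The diagonal entries of $G^{(i)}$ lie in $[0,1]$. So its off-diagonal part has squared Frobenius norm at least $(\Lambda_i-1)_+^2\ge\Lambda_i^2-2\Lambda_i$. Using $t_i\le\Lambda_i$ and $8\le2\delta\kappa$, we obtain
\begin{align}
V_i&\le2(1+\delta)\kappa t_i+8\Lambda_i-\Lambda_i^2
\ \le\ 2\kappa t_i+4\delta\kappa\Lambda_i-\Lambda_i^2\notag\\
&=(1+2\delta)^2\kappa^2-2\kappa(\Lambda_i-t_i)-\big(\Lambda_i-(1+2\delta)\kappa\big)^2 .\label{eq:Vupper}
\end{align}
By non-negativity, $G_{jl}^2\ge\sum_i(G^{(i)}_{jl})^2$. Dropping the diagonal penalty in \eqref{eq:delta} thus gives
\begin{equation}\label{eq:total}
\Delta^*\le\sum_iV_i\le m(1+2\delta)^2\kappa^2 .
\end{equation}

\medskip
\noindent\textbf{Step 3: every cluster nearly attains this bound.}
Let $N=\lceil\kappa L/(\theta\omega)\rceil$ and $q=N/k$. Since $\theta\omega\ge\nu/4$ and $\rho L^2\ge1$, we have $N\le5\rho L^2\le d$. The bound on $k$ in \eqref{eq:range} says that $k\ge5\rho L^2m/\delta$, so $q\le\delta/m$. Fix $i$. We change $(g,0)$ in three stages, each of which yields a configuration.

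First, empty cluster $i$: for every $j$, set $a_j=\norm{g_{ij}}^2$ and replace $g_{ij}$ by zero. The diagonal of $G+\diag(a)$ does not change. Each squared off-diagonal entry falls by at least $(G^{(i)}_{jl})^2$. So the new value is at least $\Delta^*-V_i$.

Second, free $N$ channels. Choose a uniformly random set $J\subset[k]$ of size $N$. For $j\in J$, set all pieces of channel $j$ to zero and set $a_j=\theta$. This makes every term of \eqref{eq:delta} that involves $j$ vanish. Each term $\ip{g_{i'j}}{Bg_{i'j}}$ and each diagonal penalty survives with probability $1-q$. Each off-diagonal penalty survives with probability at most $1-q$. So for some $J$ the new value is at least $(1-q)(\Delta^*-V_i)$.

Third, refill cluster $i$. Give the channels in $J$ the pieces $\sqrt\theta\,v_1,\dots,\sqrt\theta\,v_N$ on cluster $i$, and reset their $a_j$ to zero. The diagonal does not change. These channels are orthogonal to all channels outside $J$, because cluster $i$ was empty. Let $s=N\theta\omega/L\in[\kappa,\kappa+1]$. By Lemma~\ref{lem:gauss}(b) and $B\succeq\gamma P$, the value rises by at least
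\[
2N\theta\gamma\omega-N^2\theta^2\omega^2/L^2=2\kappa s-s^2\ge\kappa^2-1 .
\]

Lemma~\ref{lem:exist} now gives $\Delta^*\ge(1-q)(\Delta^*-V_i)+\kappa^2-1$. With \eqref{eq:total}, this yields
\[
(1-q)V_i\ge\kappa^2-1-\delta(1+2\delta)^2\kappa^2\ge(1-2\delta)\kappa^2 .
\]
Hence $V_i\ge(1-2\delta)\kappa^2$, and \eqref{eq:Vupper} gives
\[
2\kappa(\Lambda_i-t_i)+\big(\Lambda_i-(1+2\delta)\kappa\big)^2\le7\delta\kappa^2 .
\]
Both terms on the left are non-negative. So $\Lambda_i\ge(1-\sqrt{7\delta})\kappa$ and $\Lambda_i-t_i\le3.5\,\delta\kappa$. It follows that $t_i\ge0.97\kappa$ and $\Lambda_i-t_i\le4\delta t_i$. Moreover, $\norm{K_i\psi-t_i\psi}^2=\norm{K_i\psi}^2-t_i^2\le(\Lambda_i-t_i)t_i$. We conclude that for every $i$,
\begin{equation}\label{eq:eigen}
t_i\ge0.97\,\kappa\qquad\text{and}\qquad\norm{K_i\psi-t_i\psi}\le t_i/50 .
\end{equation}

\medskip
\noindent\textbf{Step 4: no piece is active on the unit ball.}
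Suppose that $g_{ij}=\sigma(u^\top z+c)$ is positive somewhere on the unit ball. Then $c>-\norm u_2$. Let $M=\E\,\sigma(\norm u_2Z+c)>0$ be the mean of $g_{ij}$ on type $1$. Jensen's inequality gives $c_+\le M$. Also $M\ge\norm u_2M_1(1)$ and $M_1(1)=0.083\ldots$, so $\norm u_2\le13M$.

On type $r\in\{1,2\}$, the second moment of $g_{ij}$ is at most $c_+^2+r^2\norm u_2^2$. On type $0$ we have $g_{ij}\le14M$. With $h=Pg_{ij}$, we therefore have
\[
\norm{g_{ij}}^2\le677M^2,\qquad \norm h^2\le170\,p_1M^2,\qquad \ip h\psi=\sqrt{p_1/3}\,M .
\]
By \eqref{eq:eigen},
\[
\ip h{K_i\psi}\ge t_i\sqrt{p_1}\,M\Big(\frac1{\sqrt3}-\frac{\sqrt{170}}{50}\Big)\ge0.3\,t_i\sqrt{p_1}\,M .
\]
The Cauchy--Schwarz inequality for the form defined by $K_i$ then gives
\[
\sum_l\ip{g_{il}}h^2=\ip h{K_ih}\ge\frac{\ip h{K_i\psi}^2}{t_i}\ge0.087\,\kappa p_1M^2 .
\]
The term $l=j$ equals $\norm h^4$. Since $\norm h^2\le G_{jj}\le1$, it is at most $170p_1M^2\le0.005\,\kappa p_1M^2$. All pieces are non-negative and $g_{ij}\ge h\ge0$. Thus
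\[
\sum_{l\ne j}\ip{g_{il}}{g_{ij}}^2\ \ge\ 0.08\,\kappa p_1M^2\ \ge\ 10^{-4}\kappa p_1\norm{g_{ij}}^2\ \ge\ 2\rho\,\norm{g_{ij}}^2,
\]
where the last step uses $\kappa p_1\ge C_0\rho/2$. Since $g_{ij}\ne0$, this contradicts \eqref{eq:small}.

So $\hat f$ vanishes on all clean inputs. The event $r=0$ has probability $1-p$ and is independent of the label. On this event, every linear head has squared error $1$ and every classifier is correct with probability $1/m$. The stated bounds follow.
\end{proof}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $\varphi$ be the standard normal density. For $n\in\{1,2\}$ we have $M_n(b)=\varphi(b)\int_0^\infty s^ne^{-bs-s^2/2}\,ds$. Hence, as $b\to\infty$,
\begin{equation}\label{eq:asymp}
M_1(b)\sim\frac{\varphi(b)}{b^2},\qquad M_2(b)\sim\frac{2\varphi(b)}{b^3},\qquad H(b)\sim\frac{2b}{\varphi(b)} .
\end{equation}
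In this proof, $o(1)$ denotes a quantity that tends to zero as $b_0\to\infty$, uniformly in $b$ over the stated range. It suffices to prove both claims for all large $b_0$.

(a) The claim holds for constant functions, since $\norm{P\one}^2=p_1$, $\ip\one\psi^2\ge p_1/3$ and $L\ge3$. By homogeneity, it remains to treat $g=\sigma(u^\top z-b)$ with $\norm u_2=1$. For this function,
\[
\norm{Pg}^2=p_1M_2(b),\qquad \ip g{\chi_1}=\sqrt{p_1}\,M_1(b),\qquad \ip g{\chi_2}=2\sqrt{p_2}\,M_1(b/2).
\]
Put $a_1=M_1(b)/M_1(b_0)$ and $a_2=M_1(b/2)/M_1(b_0/2)$. By \eqref{eq:weights},
\[
\ip g\psi=\sqrt{3p_1}\,M_1(b_0)\big(\tfrac13a_1+\tfrac23a_2\big).
\]
Since $3LM_1(b_0)^2=M_2(b_0)$, the ratio that we need to bound is
\[
\Phi(b)=\frac{\norm{Pg}^2}{L\ip g\psi^2}=\frac{M_2(b)/M_2(b_0)}{\big(\frac13a_1+\frac23a_2\big)^2}.
\]
It depends only on $b$ and $b_0$. We consider three ranges.

If $|b-b_0|\le1$, let $w=e^{-(b^2-b_0^2)/2}$. By \eqref{eq:asymp}, the numerator and $a_1$ both equal $(1+o(1))w$, and $a_2=(1+o(1))w^{1/4}$. The weighted AM--GM inequality gives $\frac13w+\frac23w^{1/4}\ge w^{1/2}$. So $\Phi(b)\le1+o(1)$.

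If $b\ge b_0+1$, drop $a_1$ from the denominator. Then \eqref{eq:asymp} gives
\[
\Phi(b)\le\big(\tfrac94+o(1)\big)\frac b{b_0}\,e^{-(b^2-b_0^2)/4}=o(1).
\]

If $b\le b_0-1$, drop $a_2$ to get $\Phi(b)\le9H(b)/H(b_0)$. This is $o(1)$ by \eqref{eq:asymp} and the boundedness of $H$ on left half-lines.

Thus $\sup_b\Phi(b)\le1+\delta$ for all large $b_0$.

(b) Let $v_n$ be the function $\sigma(z_n-b_0)$, normalized to have unit norm. It vanishes on type $0$. Before normalization, its squared norm is $p_1M_2(b_0)+4p_2M_2(b_0/2)$. By \eqref{eq:weights},
\[
\omega=\norm{Pv_n}^2=\Big(1+\frac{2H(b_0/2)}{H(b_0)}\Big)^{-1}=1-o(1).
\]
The coordinates of $z$ are independent given $r=1$, and also given $r=2$. So before normalization, two different functions have inner product
\[
p_1M_1(b_0)^2+4p_2M_1(b_0/2)^2=3p_1M_1(b_0)^2=p_1M_2(b_0)/L .
\]
After normalization this becomes $\omega/L$.
\end{proof}

The last proof follows a standard pattern from the calculus of variations, in which a strict comparison with the problem at infinity restores compactness \citep{brezis1983,lions1984}.

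\begin{proof}[Proof of Lemma~\ref{lem:exist}]
We first show that $\Delta(g,a)<\Delta^*$ whenever $a\ne0$. Let $h_t$ be the function $\sigma(z_1-2t)$, normalized to have unit norm. We let $t\to\infty$ with everything else fixed. The squared norm before normalization is $e^{-(1/2+o(1))t^2}$. Two standard normal variables with correlation $\frac12$ have joint density proportional to $\exp(-\frac23(s_1^2+s_2^2-s_1s_2))$. So they both lie in $[t+1,t+2]$ with probability $e^{-(2/3+o(1))t^2}$. Therefore
\begin{equation}\label{eq:reward}
\ip{h_t}{Bh_t}\ge\gamma2^{-d}\ip{h_t}{Oh_t}\ge e^{-(1/6+o(1))t^2}.
\end{equation}
Any fixed $v\in\cone$ grows at most linearly, so
\begin{equation}\label{eq:cost}
0\le\ip{h_t}v\le\norm{v\,\one_{\{z_1>2t\}}}\le e^{-(1/4+o(1))t^2}.
\end{equation}

Suppose that $a_j>0$, and pick $i$ with $g_{ij}=0$. Replace this piece by $\sqrt{a_j}\,h_t$, and replace $a_j$ by zero. The result is a configuration with the same diagonal of $G+\diag(a)$. By \eqref{eq:reward}, the first term of \eqref{eq:delta} rises by at least $e^{-(1/6+o(1))t^2}$. By \eqref{eq:cost}, the penalty rises by at most $e^{-(1/4+o(1))t^2}$. So the value strictly increases for large $t$. Repeating this for each nonzero entry of $a$ ends at a configuration with $a=0$. This proves the strict inequality, and with it the first claim.

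Now let $\Delta(g^{(n)},0)\to\Delta^*$. The pieces are bounded in $L^2$, because $\loss\ge\lambda\norm{G-I}_F^2$. Write each piece as $s_n\sigma(u_n^\top z+c_n)$, where $s_n\ge0$ and $(u_n,c_n)$ is a unit vector. Pass to a subsequence along which all these unit vectors and the norms of all pieces converge. Each piece is of one of two kinds.

If $(u_n,c_n)\to(u,c)\ne(0,-1)$, then $\sigma(u^\top z+c)$ is nonzero in $L^2(\mu)$. So $s_n$ converges, and the piece converges in $L^2$ to an element of $\cone$.

If $(u_n,c_n)\to(0,-1)$, we say that the piece \emph{escapes}. The measure of its support tends to zero, so it converges weakly to zero. Since $D$ is compact, its $D$-form tends to zero. Whenever the piece is nonzero and $n$ is large, it has a threshold $b_n=-c_n/\norm{u_n}_2$, and these thresholds tend to infinity. The fraction of its squared norm that lies on type $1$ is at most $p_1M_2(b_n)/(4p_2M_2(b_n/2))$, which tends to zero. Hence its $B$-form tends to zero as well.

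Let $g$ consist of the limits of the convergent pieces, with zero in place of each escaping piece. Let $a_j$ be the sum of the limiting squared norms of the escaping pieces of channel $j$. Then $(g,a)$ is a configuration. The first term of \eqref{eq:delta} and the diagonal penalty converge to their values at $(g,a)$. Escaping pieces contribute non-negative amounts to the off-diagonal entries, so $\liminf_nG^{(n)}_{jl}\ge G_{jl}\ge0$ for $j\ne l$, where $G^{(n)}$ here denotes the Gram matrix of $g^{(n)}$. It follows that $\Delta(g,a)\ge\Delta^*$. By the first part of the proof, $a=0$. So the escaping pieces tend to zero in norm, the subsequence converges to $g$ in $L^2$, and $\Delta(g,0)=\Delta^*$.
\end{proof}

\end{document}
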